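# MERGING AND SPLITTING NODES: INCLUSION OF CONTINUOUS CHAIN GRAPH MODELS UNDER A CHANGE OF VARIABLES

Claude

*Autonomous unpublished manuscript*

We determine when the model of one chain graph becomes a submodel of the model of another after a change of variables. The model consists of all LWF (Lauritzen, Wermuth and Frydenberg) Markovian distributions with a positive density on a product of non-atomic standard sample spaces. A change of variables is any bimeasurable bijection preserving null sets. We prove that such a map exists iff the first graph can be turned into the second by *splitting nodes*, *merging twin nodes*, feasible merging and splitting of components, and adding edges. Without the addition of edges, these operations characterise when one model can be mapped onto the other. For real variables, a diffeomorphism gives an inclusion only if a permutation of the variables does. Deciding inclusion under a general change of variables is NP-complete, even if the second graph is the four-cycle. The proofs rest on a description of all conditional independence relations among arbitrary statistics that hold throughout the model.

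*Keywords:* chain graph, change of variables, feasible merging components, inclusion problem, moralization criterion, twin nodes

*AMS Subject Classification:* 62H05, 68T30, 05C90

## 1. INTRODUCTION

Chain graphs [7] describe statistical models by conditional independence, and include undirected and acyclic directed graphs. Two basic questions are when two graphs give the same model, and when one model lies inside the other. Frydenberg [3] answered the first. Roverato [12] and Studený, Roverato and Štěpánová [16] reduced this equivalence to one elementary step, the feasible merging of components. The second question was answered for acyclic directed graphs by Chickering [1], who proved Meek's conjecture. Peña, Sonntag and Nielsen [11] answered it for chain graphs, using the operations of [16].

These results take the variables as given. As a statistical experiment, however, a model is unchanged by any invertible transformation of the observation. The variables of interest may also be accessible only through an unknown transformation. One would therefore like to answer both questions with the choice of variables left free. This has to be done for a class of distributions, since a single continuous distribution can always be transformed into a product measure [4].

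Answers are known for restricted transformations. Sei, Aoki and Takemura [13] found the permutations of cells preserving a hierarchical model, under conditions on the numbers of levels. Draisma and Zwiernik [2] found the linear maps preserving the Gaussian model of a chain graph without flags. The closest nonparametric result we know is due to Zhang, Xie, Ng and Zheng [17]. From finitely many sufficiently different distributions, observed through a $C^2$ diffeomorphism, they recover the moral graph of an acyclic directed graph under sparsity and faithfulness conditions. Ng et al. [10] recover directions as well, for special mechanisms such as additive noise.

This paper answers both questions for the full nonparametric models of arbitrary LWF chain graphs with non-atomic sample spaces. The transformation need not be continuous, and the graphs may have different numbers of nodes. It turns out that only one further pair of operations is needed: splitting a node into two twins, and merging two twins.

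The main tool extends the completeness of graphical separation. The classic results [9, 15] say that a graph implies no independence among its *variables* except those given by separation. We show that separation also accounts for every implied independence among *measurable functions* of the variables.

### 1.1. Structure of the paper

Section 2 recalls what is needed from the literature, and Section 3 introduces the operations on nodes. Section 4 deals with independence of arbitrary statistics (Theorem 5). Section 5 attaches a finite closure operator to a change of variables. Section 6 contains the main result on inclusion (Theorem 7), its version for diffeomorphisms (Theorem 9) and the complexity result (Corollary 10). Section 7 treats equivalence (Theorem 11). Two proofs are deferred to the Appendix.

To our knowledge, Proposition 4 and the five results just named are new. A quotient by twins already occurs in [2], and a related grouping of factors in [13].

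## 2. BASIC CONCEPTS

### 2.1. Graphical concepts

We use the terminology of [16]. A *chain graph* $G$ over a finite set $V$ has lines and arrows. Its *components*, the maximal sets connected by lines, can be ordered into a *chain* in which every arrow leads to a later component. We write $\mathrm{pa}(S)$ for the parents of $S\subseteq V$. The set $\mathrm{an}(S)\supseteq S$ consists of the nodes from which $S$ can be reached along lines and forward arrows. The set $S$ is *ancestral* if $\mathrm{an}(S)=S$. The subgraph induced by $S$ is $G_S$.

The *moral graph* $G^{mor}$ arises by making $\mathrm{pa}(L)$ complete for every component $L$ and dropping directions. The *closure graph* of $L$ arises from $G_{L\cup\mathrm{pa}(L)}$ by making $\mathrm{pa}(L)$ complete and dropping directions.

A *triplet* $\langle I,J|K\rangle$ consists of three disjoint, possibly empty, sets of nodes. It is *represented* in $G$ if $K$ separates $I$ from $J$ in the moral graph of $G_{\mathrm{an}(I\cup J\cup K)}$. Following [14], we say that $\langle A,B|C\rangle$ is *dominated* by $\langle I,J|K\rangle$ if
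$$A\subseteq I,\qquad B\subseteq J,\qquad K\subseteq C\subseteq I\cup J\cup K .$$
This is a partial order. A triplet dominated by a represented one is represented.

Fix a chain, and let $V_k$ be the union of its first $k$ components. A node of the $k$-th component has *level* $k$. If $u,v$ are distinct non-adjacent nodes and $k$ is the larger of their levels, we call $\langle u,v\,|\,V_k\setminus\{u,v\}\rangle$ a *pairwise triplet of level* $k$. It is represented in $G$.

### 2.2. Continuous chain graph models

Every standard Borel space with a non-atomic probability measure is isomorphic to the unit interval [5, Theorem 17.41]. We therefore take $\mathsf X_V=(0,1)^V$, with Lebesgue measure $\lambda_V$, as the joint sample space. This covers, for example, variables with values in Euclidean spaces of any dimensions.

The *model* $\mathcal M(G)$ is the class of probability measures on $\mathsf X_V$ that have an almost everywhere positive density and satisfy $x_I\perp\!\!\!\perp x_J\,|\,x_K$ for every triplet represented in $G$.

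**Proposition 1.** For chain graphs $G,H$ over the same set, the following are equivalent:

(a) $\mathcal M(G)\subseteq\mathcal M(H)$;

(b) every triplet represented in $H$ is represented in $G$;

(c) every pairwise triplet of $H$ is represented in $G$.

Indeed, for positive densities the pairwise statements imply all represented ones ([3]; [6, Theorem 3.34]), which gives (c) ⇒ (a). By [15], some positive discrete distribution satisfies exactly the statements represented in $G$. Realising it by a piecewise constant density gives (a) ⇒ (b).

If these conditions hold, $H$ is an *independence map* of $G$. This is so, for instance, if $H$ is obtained from $G$ by adding edges. Graphs with the same model are *Markov equivalent*.

### 2.3. Feasible merging and splitting components

Let $U,L$ be components with an arrow from $U$ to $L$. *Merging* them replaces all arrows from $U$ to $L$ by lines. It is *feasible* if $\mathrm{pa}(L)\cap U$ is complete and each of its nodes has all of $\mathrm{pa}(L)\setminus U$ among its parents. The inverse operation is a *feasible splitting*.

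**Theorem 2.** (a) ([3, 12]; [16, Section 3]) Feasible merging and splitting give Markov equivalent chain graphs. The equivalence class of $G$ has a unique member $G_\infty$ admitting no feasible merging, the *largest chain graph*. It is reached from $G$ by feasible mergings.

(b) ([11]) If $H$ is an independence map of $G$, then $G$ can be transformed into $H$, through chain graphs, by feasible mergings, feasible splittings and additions of edges.

### 2.4. Changes of variables

**Definition 1.** A *change of variables* $\varphi:\mathsf X_V\to\mathsf X_W$ is a bimeasurable bijection between Borel subsets of full measure that preserves null sets in both directions. We write $\varphi\mathcal M(G)$ for the class of images of the measures in $\mathcal M(G)$.

Such maps can mix variables and still preserve a model. For the path $a-c-b$, one may replace $x_a$ by $x_a+x_c$ modulo 1, or exchange $x_a$ and $x_b$ whenever $x_c<1/2$. A change of variables can also alter the number of variables, by interleaving digits.

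## 3. MERGING AND SPLITTING NODES

Two nodes are *twins* if they are joined by a line and have the same parents, the same children and the same other neighbours. Being equal or twins is an equivalence relation. *Merging twins* identifies them, and *splitting a node* is the inverse operation. Repeated splitting is described as follows.

**Definition 2.** Let $\pi:R\to V$ be a surjection of finite sets. The *expansion* $G^\pi$ is the chain graph over $R$ in which $r\to r'$ iff $\pi r\to\pi r'$, and distinct nodes $r,r'$ form a line iff $\pi r=\pi r'$ or $\pi r-\pi r'$. The *reduced graph* of $G$ is obtained from $G_\infty$ by merging each class of twins into one node.

The components of $G^\pi$ are the preimages of those of $G$, and we order them in the same way.

**Lemma 3.** (a) The preimage of a triplet represented in $G$ is represented in $G^\pi$. Every pairwise triplet of $G^\pi$ is dominated by the preimage of a pairwise triplet of $G$.

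(b) A change of variables depending only on $\pi$ maps $\mathcal M(G)$ onto $\mathcal M(G^\pi)$.

(c) The reduced graphs of $G$ and $G^\pi$ are isomorphic.

*Proof.* Taking ancestors and moral graphs commutes with expansion. Distinct non-adjacent nodes of $G^\pi$ have distinct non-adjacent images. This gives (a).

For (b), choose for each $v$ a measure-preserving isomorphism of $(0,1)$ onto $(0,1)^{\pi^{-1}(v)}$. By (a), the pairwise statements of either graph follow from the Markov property of the other.

By (b), the graphs $G^\pi$ and $(G_\infty)^\pi$ are Markov equivalent. Expansion does not affect the feasibility of a merging, so $(G_\infty)^\pi=(G^\pi)_\infty$. Two distinct nodes of an expansion are twins iff their images are equal or twins. This proves (c). □

## 4. INDEPENDENCE OF ARBITRARY STATISTICS

If $\varphi\mathcal M(G)\subseteq\mathcal M(H)$, every triplet represented in $H$ gives an independence among functions of $x$ that holds throughout $\mathcal M(G)$. We now describe all relations of this kind.

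### 4.1. Finite sample spaces

Let $D_v$, $v\in V$, be finite sets with at least two elements, and put $D_S=\prod_{v\in S}D_v$. For a component $L$, let $\mathcal K(L)$ be the class of complete sets of its closure graph that meet $L$. Positive parameters $\psi_S(r)$, $r\in D_S$, define a Markovian distribution [3] on $D_V$:
$$q(s)=\prod_L\frac{m_L(s_L,s_{\mathrm{pa}(L)})}{Z_L(s_{\mathrm{pa}(L)})},\qquad m_L=\prod_{S\in\mathcal K(L)}\psi_S(s_S),\qquad Z_L=\sum_{s_L}m_L .\tag{1}$$

**Proposition 4.** Let $(f_{ij})$ be a finite matrix of real functions on $D_V$, none identically zero. Suppose that the matrix $\big(\sum_sq(s)f_{ij}(s)\big)$ has rank at most one for every $q$ of the form (1). Let $V'$ be the set of nodes on which some $f_{ij}$ depends. Then there are a triplet $\langle I,J|K\rangle$ represented in $G$ with $I\cup J\cup K=\mathrm{an}(V')$, a configuration $e\in D_K$ and functions $\alpha_i,\beta_j$ such that
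$$f_{ij}(s)=\mathbf 1[s_K=e]\;\alpha_i(s_I)\,\beta_j(s_J)\quad\text{for all } i,j,s.\tag{2}$$

The proof, in Section A1, uses unique factorisation of polynomials.

### 4.2. Continuous sample spaces

A *statistic* is a Borel map from $\mathsf X_V$ to a standard Borel space. We write $\lambda$ for $\lambda_V$.

**Theorem 5.** Let $a,b,c$ be statistics. Then $a\perp\!\!\!\perp b\,|\,c$ holds under every measure in $\mathcal M(G)$ iff $\mathsf X_V$ can be partitioned, up to a null set, into finitely many non-null events $F\in\sigma(c)$ with the following property. For each $F$ there is a triplet $\langle I,J|K\rangle$ represented in $G$, with $T=I\cup J\cup K$ ancestral, such that under $\lambda(\cdot\,|F)$:

(S1) $x_K$ is almost surely a function of $c$;

(S2) $(a,x_I)\perp\!\!\!\perp(b,x_J)\,|\,c$;

(S3) $x_{V\setminus T}$ is uniformly distributed and independent of $(a,b,c,x_T)$.

*Proof.* Let $\lambda^\gamma$ be a regular conditional distribution of $\lambda$ given $c=\gamma$. Conditions (S1)–(S3) say that, for almost every $\gamma$ occurring on $F$,

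$(\ast)$ under $\lambda^\gamma$, the vector $x_K$ is constant, the vectors $(a,x_I)$, $(b,x_J)$, $x_{V\setminus T}$ are mutually independent, and the last one is uniform.

If $P$ has density $p$, its conditional distribution $P^\gamma$ is proportional to $p\cdot\lambda^\gamma$ for almost every $\gamma$.

For *sufficiency*, let $P\in\mathcal M(G)$. By $(\ast)$, we may replace $p$ by its marginal density $p_T$ when computing the law of $(a,b)$ under $P^\gamma$. This density is a product of a function of $x_{I\cup K}$ and a function of $x_{J\cup K}$. That holds $\lambda$-almost everywhere, and hence $\lambda^\gamma$-almost everywhere for almost every $\gamma$. So $(\ast)$ makes $a$ and $b$ independent under $P^\gamma$.

For *necessity*, let $x_v^n$ record which of the $2^n$ dyadic intervals contains $x_v$. Choose finite-valued functions $a^n$ of $a$ and $b^n$ of $b$ that become finer with $n$ and generate $\sigma(a)$ and $\sigma(b)$. Every $q$ of the form (1) on the dyadic cells gives a measure $P\in\mathcal M(G)$ with density proportional to $q(x^n)$. Countably many of these measures have rational parameters. So, outside one null set of values $\gamma$, the statistics $a$ and $b$ are independent under all the corresponding $P^\gamma$.

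Fix such a $\gamma$ and $n\ge1$, and put
$$f_{ij}(s)=\lambda^\gamma(a^n=i,\ b^n=j,\ x^n=s).$$
Discard the values $i$ and $j$ of probability zero. Since $a^n$ and $b^n$ are independent under $\lambda^\gamma$, no remaining $f_{ij}$ vanishes identically. The matrix $\big(\sum_sq(s)f_{ij}(s)\big)$ is proportional to the law of $(a^n,b^n)$ under $P^\gamma$. It has rank one for rational parameters, and so for all parameters by continuity.

Proposition 4 now gives (2), which is $(\ast)$ for $a^n,b^n,x^n$. One triplet serves for infinitely many $n$, and therefore satisfies $(\ast)$ itself. For a fixed triplet, the set of $\gamma$ satisfying $(\ast)$ is defined by countably many Borel equations. Making these finitely many sets disjoint gives the partition. □

**Example 1.** Let $G$ have three nodes and no edges. Let $a$ be the minimum of the coordinates and $b$ their maximum. Let $c$ consist of their median and their ranks. The conditions hold on each of the six events fixing the ranks, with $I,J,K$ the positions of the minimum, maximum and median. Thus the triplet can vary with the value of $c$.

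## 5. LOCAL FUNCTIONAL DEPENDENCE

To compare different applications of Theorem 5, we pass to an event on which all the triplets are constant. Independence is lost by such a restriction, but it leaves a trace in functional dependence.

Let $y=\varphi(x)$ be a change of variables from $\mathsf X_V$ to $\mathsf X_W$, with $V\cap W=\emptyset$. We identify $v\in V$ with the random variable $x_v$, and $w\in W$ with $y_w$. All are defined on $\mathsf X_V$. Let $\lambda'$ be the measure on $\mathsf X_V$ under which $y$ is uniform. It has the same null sets as $\lambda$.

For $z\in V\cup W$ and $S\subseteq V\cup W$, we say that $S$ *determines $z$ on* an event $E$ if $z$ equals a Borel function of $S$ almost everywhere on $E$.

**Definition 3.** A non-null event $E$ is *stable* if, whenever $S$ determines $z$ on a non-null subset of $E$, it determines $z$ on $E$.

Every non-null event contains a stable one: take a non-null subset on which $S$ determines $z$ for the largest number of pairs $(S,z)$.

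Fix a stable $E$, and let $\mathrm{cl}(S)$ be the set of variables determined by $S$ on $E$. This is a closure operator on $V\cup W$. We call the measures $\lambda(\cdot\,|F)$ and $\lambda'(\cdot\,|F)$ with $F\supseteq E$ *admissible*.

**Lemma 6.** (a) If $S_1\perp\!\!\!\perp S_2\,|\,S$ under an admissible measure, then $\mathrm{cl}(S\cup S_1)\cap\mathrm{cl}(S\cup S_2)=\mathrm{cl}(S)$. In particular,
$$z\perp\!\!\!\perp S'\,|\,S\ \text{ and }\ z\in\mathrm{cl}(S\cup S')\quad\Longrightarrow\quad z\in\mathrm{cl}(S).\tag{3}$$

(b) $\mathrm{cl}(\emptyset)=\emptyset$ and $\mathrm{cl}(V)=\mathrm{cl}(W)=V\cup W$.

(c) For $S,S'\subseteq W$ we have $\mathrm{cl}(S)\cap\mathrm{cl}(S')=\mathrm{cl}(S\cap S')$ and $\mathrm{cl}(S)\cap W=S$. The same holds for $V$.

*Proof.* (a) Suppose that $z=\xi_1=\xi_2$ almost everywhere on $E$, where $\xi_i$ is a real Borel function of $S\cup S_i$. Under the admissible measure, $\xi_1$ and $\xi_2$ are independent given $S$. Almost surely, two independent variables can coincide only at an atom of the law of the first. Every atom of the conditional law of $\xi_1$ is one of its quantiles of rational order, and these quantiles are Borel functions of $S$. Hence $z$ equals one of these countably many functions on a non-null subset of $E$. Stability gives $z\in\mathrm{cl}(S)$. For (3), take $S_1=\{z\}$.

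(b) No variable is constant on a non-null event, and $\varphi$ is invertible.

(c) The first formula is (a) for $\lambda'$, under which the variables in $W$ are independent. If $w\in W\setminus S$, then $\mathrm{cl}(\{w\})\cap\mathrm{cl}(S)=\emptyset$, which gives the second. For $V$, use $\lambda$. □

## 6. CHARACTERISATION OF INCLUSION

### 6.1. Arbitrary changes of variables

**Theorem 7.** Let $G$ and $H$ be chain graphs over $V$ and $W$. The following are equivalent:

(a) $\varphi\mathcal M(G)\subseteq\mathcal M(H)$ for some change of variables $\varphi$;

(b) there is a relation $R\subseteq V\times W$, with surjective projections $\pi:R\to V$ and $\rho:R\to W$, such that $H^\rho$ is an independence map of $G^\pi$;

(c) $G$ can be transformed into a graph isomorphic to $H$, through chain graphs, by splitting nodes, merging twins, feasible merging and splitting of components, and adding edges.

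The work lies in constructing $R$ from $\varphi$. Assume (a). For each triplet $t=\langle A,B|C\rangle$ represented in $H$, apply Theorem 5 to the statistics $y_A,y_B,y_C$. Choose a stable event $E$ contained in one event $F_t$ of each of the resulting partitions. It can be chosen inside any prescribed non-null event.

Let $t^*=\langle I,J|K\rangle$ be the triplet of $G$ attached to $F_t$, and put $T=I\cup J\cup K$. By (S1),
$$K\subseteq\mathrm{cl}(C).\tag{4}$$
By (S1)–(S3), the admissible measure $\lambda(\cdot\,|F_t)$ satisfies
$$A\cup I\perp\!\!\!\perp B\cup(V\setminus I)\,|\,C,\qquad B\cup J\perp\!\!\!\perp A\cup(V\setminus J)\,|\,C,\tag{5}$$
$$V\setminus T\perp\!\!\!\perp A\cup B\cup C\cup T .\tag{6}$$

We call a pair $(v,w)\in V\times W$ *compatible with* $t$ if
$$w\in A\Rightarrow v\in I,\qquad w\in B\Rightarrow v\in J,\qquad w\in C\Rightarrow v\in T,\qquad v\in K\Rightarrow w\in C .\tag{7}$$
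Fix a chain of $H$, with initial unions $W_k$. Let $R_0$ be the set of pairs compatible with all pairwise triplets of $H$. Put $S_w=\{v:(v,w)\in R_0\}$.

**Lemma 8.** Both projections of $R_0$ are surjective. Moreover, if $w\in W$ has level $m$, then
$$w\notin\mathrm{cl}\big((W_m\setminus\{w\})\cup(V\setminus S_w)\big).\tag{8}$$

*Proof.* I. *Every $v\in V$ has a partner in $R_0$.*

By Lemma 6(b,c), there is a least set $Y\subseteq W$ with $v\in\mathrm{cl}(Y)$, and it is non-empty. Choose $w\in Y$ of the highest level. Let $t=\langle A,B|C\rangle$ be a pairwise triplet of level $k$, so that $A\cup B\cup C=W_k$.

If $v\in K$, then (4) gives $Y\subseteq C$, so $w\in C$. The other three implications in (7) concern only the case $w\in W_k$. In that case $Y\subseteq W_k$ by the choice of $w$, so $v\in\mathrm{cl}(A\cup B\cup C)$.

If $v\notin T$, then (6) and (3) give $v\in\mathrm{cl}(\emptyset)$, which is impossible. If $v\notin I$, then (5) gives $v\perp\!\!\!\perp A\,|\,B\cup C$. By (3) we get $v\in\mathrm{cl}(B\cup C)$, so $Y\subseteq B\cup C$ and $w\notin A$. Symmetrically, $v\notin J$ implies $w\notin B$. Thus (7) holds.

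II. *Formula (8) holds.*

Fix $w$ of level $m$. For a pairwise triplet $t$, let $N_t$ be the set of $v$ such that $(v,w)$ is not compatible with $t$. By (7),
$$N_t=\begin{cases}V\setminus I&\text{if }w\in A,\\ V\setminus J&\text{if }w\in B,\\ V\setminus T&\text{if }w\in C,\\ K&\text{if } t\text{ has level below }m.\end{cases}$$
The union of all the sets $N_t$ is $V\setminus S_w$.

Suppose that $t$ has level $k\ge m$. For every $N\subseteq V$, weak union and decomposition applied to (5) or (6) give
$$w\perp\!\!\!\perp N_t\ \big|\ (W_k\setminus\{w\})\cup N$$
under $\lambda(\cdot\,|F_t)$. By (3), the statement
$$w\notin\mathrm{cl}\big((W_k\setminus\{w\})\cup N\big)\tag{9}$$
therefore remains true when $N_t$ is added to $N$. It also remains true when $k$ is decreased.

By Lemma 6(c), statement (9) holds for $W_k=W$ and $N=\emptyset$. Descend through the levels to $m$, adding at each level $k$ the sets $N_t$ of that level. The sets $N_t$ of levels below $m$ lie in $\mathrm{cl}(W_m\setminus\{w\})$ by (4), so they can be added too. This proves (8).

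Since $w\in\mathrm{cl}(V)$, formula (8) implies $S_w\ne\emptyset$. □

*Proof of Theorem 7.* (a) ⇒ (b). Let $R$ be any subset of $R_0$ with surjective projections. One exists by Lemma 8. For a pairwise triplet $t$ of $H$, condition (7) says that $\rho^{-1}t$ is dominated by $\pi^{-1}t^*$. By Lemma 3(a), the latter is represented in $G^\pi$, and every pairwise triplet of $H^\rho$ is dominated by some $\rho^{-1}t$. Proposition 1 gives (b).

(b) ⇒ (c). Split nodes to obtain $G^\pi$, pass to $H^\rho$ by Theorem 2(b), and merge twins to obtain $H$.

(c) ⇒ (a). Operations on nodes are realised by changes of variables, by Lemma 3(b). Feasible merging and splitting keep the model, and adding an edge enlarges it. □

**Remark.** The number of components without parents is invariant under Markov equivalence [16, Proposition 17]. Operations on nodes keep it, and adding an edge cannot raise it. So (a) forces $G$ to have at least as many such components as $H$. For example, no change of variables maps the model of $a-c-b$ into that of $a\to c\leftarrow b$.

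### 6.2. Diffeomorphisms

For smooth maps, no splitting of nodes is needed. In the next result the interval $(0,1)$ may equally be replaced by the real line.

**Theorem 9.** A $C^1$ diffeomorphism $\varphi:\mathsf X_V\to\mathsf X_W$ with $\varphi\mathcal M(G)\subseteq\mathcal M(H)$ exists iff $H$ is an independence map of a graph isomorphic to $G$. In that case $H$ has at least as many edges as $G$. The numbers are equal iff $H$ is Markov equivalent to a graph isomorphic to $G$.

*Proof.* For sufficiency, permute the coordinates. Conversely, let $\varphi$ be given, so that $|V|=|W|$.

For $S\subseteq V\cup W$, let $\mathrm{rk}(S)$ be the rank of the differentials of the variables in $S$. These finitely many ranks are lower semicontinuous, so they are all constant on some non-empty open set $O$. By the constant rank theorem we may shrink $O$ so that $S$ determines $z$ on $O$ whenever $\mathrm{rk}(S\cup\{z\})=\mathrm{rk}(S)$. Choose the stable event $E$ inside $O$. Then $z\notin\mathrm{cl}(S)$ implies $\mathrm{rk}(S\cup\{z\})=\mathrm{rk}(S)+1$.

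Let $Y\subseteq W$ and $S=\bigcup_{w\in Y}S_w$. Add the elements of $Y$ to $V\setminus S$ one at a time, in order of non-decreasing level. By (8), each of them raises the rank. Hence $|V\setminus S|+|Y|\le|V|$, that is, $|S|\ge|Y|$.

By Hall's marriage theorem, $R_0$ contains the graph $R$ of a bijection between $V$ and $W$. The proof of (a) ⇒ (b) above applies to this $R$ and gives the first claim. The claims about edges follow from Theorem 2, because feasible merging and splitting keep the number of edges. □

Thus, if the class $\mathcal M(G)$ is observed through an unknown diffeomorphism, every chain graph with the fewest edges that fits it in some smooth coordinates is Markov equivalent to $G$, up to the names of nodes. This determines more than the moral graph obtained in [17]. For instance, it distinguishes $a\to c\leftarrow b$ from the complete graph. It also assumes more distributions: our proof uses the countable family from the proof of Theorem 5, whereas [17] uses a finite one.

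### 6.3. Complexity

With the variables fixed, inclusion can be tested in polynomial time by Proposition 1(c). The next result, proved in Section A2, shows the effect of leaving them free.

**Corollary 10.** Deciding whether given chain graphs $G,H$ satisfy condition (a) of Theorem 7 is NP-complete. This remains so if $G$ is undirected and $H$ is the undirected four-cycle.

## 7. CHARACTERISATION OF EQUIVALENCE

**Theorem 11.** For chain graphs $G$ and $H$, the following are equivalent:

(a) $\varphi\mathcal M(G)=\mathcal M(H)$ for some change of variables $\varphi$;

(b) the reduced graphs of $G$ and $H$ are isomorphic;

(c) $G$ can be transformed into a graph isomorphic to $H$ by splitting nodes, merging twins, and feasible merging and splitting of components.

*Proof.* The operations in (c) lead from any graph to its reduced graph and back, so (b) ⇒ (c). Lemma 3(b) and Theorem 2(a) give (c) ⇒ (a).

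Assume (a). Apply Theorem 5 as in Section 6.1, both to $\varphi$ and to $\varphi^{-1}$. Choose a stable $E$ inside one event of each of the partitions. For triplets over $V$ or over $W$, write $\langle A,B|C\rangle\sqsubseteq\langle I,J|K\rangle$ if
$$K\subseteq\mathrm{cl}(C),\quad A\subseteq\mathrm{cl}(I\cup C),\quad B\subseteq\mathrm{cl}(J\cup C),\quad A\cup B\cup C\subseteq\mathrm{cl}(I\cup J\cup K).$$
This relation is transitive. By Lemma 6(c), it coincides with domination when both triplets are over $V$, or both over $W$.

I. *Every triplet $t$ represented in $H$ satisfies $t\sqsubseteq t^*$.*

The first inclusion is (4). If $w\in A$, then $w\perp\!\!\!\perp V\setminus I\,|\,I\cup C$ by (5). Since $w\in\mathrm{cl}(V)$, rule (3) gives $w\in\mathrm{cl}(I\cup C)$. The third inclusion is symmetric, and the fourth follows in the same way from (6). The statement also holds with $G$ and $H$ exchanged.

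II. *Maximal triplets are matched.*

Let $t$ be maximal under domination among the triplets represented in $H$. By Step I, $t\sqsubseteq s\sqsubseteq t'$ for a maximal triplet $s$ of $G$ and a triplet $t'$ represented in $H$. Maximality gives $t'=t$. We then call $t=\langle A,B|C\rangle$ and $s=\langle I,J|K\rangle$ *matched*. They satisfy
$$\mathrm{cl}(I\cup K)=\mathrm{cl}(A\cup C),\qquad\mathrm{cl}(J\cup K)=\mathrm{cl}(B\cup C).\tag{10}$$
Symmetrically, every maximal triplet of $G$ is matched with one of $H$.

III. *The graphs have Markov equivalent expansions.*

List as $(X_i,Y_i)$, with $X_i\subseteq V$ and $Y_i\subseteq W$, the pairs of sets in (10) for all matched triplets. Let $R$ consist of the pairs $(v,w)$ such that $v\in X_i\Leftrightarrow w\in Y_i$ for all $i$.

Fix $v\in V$. Let $X^+$ be the intersection of the $X_i$ containing $v$, and $X^-$ the union of the others. Form $Y^+$ and $Y^-$ with the same indices, empty intersections being $V$ and $W$. By (10) and Lemma 6, $\mathrm{cl}(X^+)=\mathrm{cl}(Y^+)$ and $\mathrm{cl}(X^-)=\mathrm{cl}(Y^-)$. Since $v\in\mathrm{cl}(X^+)\setminus\mathrm{cl}(X^-)$, there is $w\in Y^+\setminus Y^-$. Then $(v,w)\in R$. By symmetry, both projections $\pi,\rho$ of $R$ are surjective.

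Matched triplets have the same preimage in $R$. By Lemma 3(a), every pairwise triplet of $G^\pi$ or $H^\rho$ is dominated by such a preimage, and so is represented in both graphs. They are therefore Markov equivalent, and Lemma 3(c) gives (b). □

**Example 2.** Inclusion in both directions does not imply equivalence. Let $G$ be the undirected star with centre $o$ and leaves $a,b,c$. Let $H$ be $G$ with a further node $d$, joined by lines to $o,a,b$.

Splitting $a$ into $a,d$ and adding the line $d-b$ turns $G$ into $H$. Adding $d-c$ and merging the twins $d,o$ turns $H$ into $G$. So each model can be mapped into the other. However, both graphs are reduced and they have different numbers of nodes. No change of variables maps one model onto the other.

## CONCLUSIONS

For LWF models with positive densities on non-atomic standard sample spaces, two pairs of operations account for all equivalences under a change of variables:

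- *feasible merging and splitting of components*, which keeps the variables;
- *merging and splitting of nodes*, which regroups them.

Together with the addition of edges, they account for all inclusions.

Theorems 7 and 11 do not cover finite sample spaces, where a node cannot always be split, nor the alternative (AMP) interpretation of chain graphs. We also leave open whether finitely many suitably chosen distributions can replace the whole model in Theorem 9.

## APPENDIX: THE PROOFS

### A1. Proof of Proposition 4

We treat the parameters $\psi_S(r)$ as indeterminates. Given a class $\mathcal S$ of non-empty sets with union $V$, put
$$m(s)=\prod_{S\in\mathcal S}\psi_S(s_S),\qquad\hat f=\sum_{s\in D_V}f(s)\,m(s).$$
Distinct configurations $s$ give distinct monomials.

**Fact 1.** Suppose that $0\neq\hat f_{ij}=g_ih_j$ for all $i,j$, with polynomials $g_i,h_j$. Then $\mathcal S$ is partitioned into the class $\mathcal S_1$ of sets whose indeterminates occur in the $g_i$ and the class $\mathcal S_2$ of those whose indeterminates occur in the $h_j$. If $U_1,U_2$ are their unions, then (2) holds with
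$$K=U_1\cap U_2,\qquad I=U_1\setminus K,\qquad J=U_2\setminus K .$$
No member of $\mathcal S$ meets both $I$ and $J$.

*Proof.* For each $S$, the polynomial $\hat f_{ij}$ is homogeneous of degree one in the indeterminates $\psi_S(\cdot)$. So its factors are homogeneous in them, with degrees adding up to one for all $i,j$. This gives the partition.

The factors have no indeterminate in common, so no terms cancel in $g_ih_j$. Hence any monomial of any $g_i$, multiplied by any monomial of any $h_j$, equals some $m(s)$. The former monomials thus encode configurations on $U_1$, the latter encode configurations on $U_2$, and any two of different kinds agree on $K$. They all have the same restriction $e$ to $K$. Comparing coefficients gives (2). The last claim holds because each $S$ lies in $U_1$ or in $U_2$. □

**Fact 2.** Let $L$ be a component and $r,r'\in D_{\mathrm{pa}(L)}$. Then $Z_L(r)$ is irreducible. If it divides a non-zero polynomial $\sum_{\ell\in D_L}f(\ell)\,m_L(\ell,r')$, then $r'=r$ and $f$ is constant.

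*Proof.* Use the class $\mathcal K(L)$, whose union is $L\cup\mathrm{pa}(L)$. Then $Z_L(r)$ is the polynomial of the function $\mathbf 1[s_{\mathrm{pa}(L)}=r]$. Suppose that it is a product of two non-constant factors, and apply Fact 1. No coordinate in $L$ is constant on the support, so $K\cap L=\emptyset$. Both $\mathcal S_1$ and $\mathcal S_2$ are non-empty, so $L$ meets both $I$ and $J$. But no line joins $I\cap L$ to $J\cap L$, which contradicts the connectedness of $L$.

In the second claim the two polynomials have the same degree, so they are proportional. Compare their monomials. □

*Proof of Proposition 4.* We use induction on $|V|$, the case $V=\emptyset$ being trivial. Put $T=\mathrm{an}(V')$. The marginals on $T$ of the distributions (1) are the distributions (1) for $G_T$. So the induction hypothesis applies if $T\ne V$.

Assume $T=V$. Let $L$ be the last component of a chain. It meets $V'$, because it has no children. Put $\Pi=\mathrm{pa}(L)$, $V^\circ=V\setminus L$ and $Z=Z_L$. For $r\in D_{V^\circ}$ define
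$$\Phi_{ij}(r)=\sum_{\ell\in D_L}f_{ij}(\ell,r)\,m_L(\ell,r_\Pi),\qquad f^\circ_{ij}(r)=\frac{\Phi_{ij}(r)}{Z(r_\Pi)} .$$
The values of $f^\circ_{ij}$ are rational functions of the parameters of $L$. We have $f_{ij}^\circ(r)\neq0$ iff $f_{ij}(\cdot,r)$ is not identically zero.

I. *For each $v\in\Pi\cup(V'\setminus L)$, some $f^\circ_{ij}$ depends on $v$.*

If $v\notin\Pi$, this follows from the linear independence of the monomials. Let $v\in\Pi$. As $L$ meets $V'$, we can choose $i,j,r$ such that $f_{ij}(\cdot,r)$ is not constant. Let $r'$ differ from $r$ exactly at $v$. Equality of $f^\circ_{ij}(r)$ and $f^\circ_{ij}(r')$ would make $Z(r_\Pi)$ divide $\Phi_{ij}(r)Z(r'_\Pi)$. Fact 2 excludes this.

II. *Application of the induction hypothesis.*

Let $K^\circ$ be the set of nodes of $V^\circ$ whose coordinate is constant on the union of the supports of the $f_{ij}$. Let $e^\circ$ be this constant configuration. We claim that there is a partition $V^\circ=I^\circ\cup J^\circ\cup K^\circ$ with two properties. First, $(G_{V^\circ})^{mor}$ has no edge between $I^\circ$ and $J^\circ$. Second, the matrix $M$ with entries
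$$M\big[(i,r_{I^\circ}),(j,r_{J^\circ})\big]=f^\circ_{ij}(r_{I^\circ},r_{J^\circ},e^\circ)$$
has rank one over the field of rational functions.

Substitute positive numbers for the parameters of $L$. Outside the zero set of one non-zero polynomial, this preserves the supports of the $f^\circ_{ij}$ and the dependencies from Step I. The resulting real functions satisfy the hypothesis of the proposition for $G_{V^\circ}$, as one sees by summing over $D_L$ first. The ancestors of $\Pi\cup(V'\setminus L)$ in $G_{V^\circ}$ exhaust $V^\circ$. So induction gives a representation (2) whose triplet partitions $V^\circ$.

The conditioning set of this triplet is contained in $K^\circ$. Moving the other nodes of $K^\circ$ into it preserves both (2) and the separation. Thus each of these substitutions makes all $2\times2$ minors of $M$ vanish for some partition with the first property. There are finitely many partitions, and finitely many proper algebraic sets cannot cover a non-empty open set. For one partition the minors therefore vanish identically.

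III. *The set $\Pi$ does not meet both $I^\circ$ and $J^\circ$.*

Suppose that $u\in\Pi\cap I^\circ$ and $v\in\Pi\cap J^\circ$. Choose an entry of $M$ for which $f_{ij}(\cdot,r)$ is not constant. Give its row and column the number 1. Since $u\notin K^\circ$, there is a non-zero row, numbered 2, with a different value at $u$. Likewise there is a non-zero column, numbered 2, with a different value at $v$.

As $M$ has rank one, the four selected entries are non-zero. In the evident notation,
$$\Phi_{11}\Phi_{22}Z_{12}Z_{21}=\Phi_{12}\Phi_{21}Z_{11}Z_{22}.$$
The four configurations of $\Pi$ are distinct. By Fact 2, the irreducible polynomial $Z_{11}$ divides none of the four factors on the left. This is a contradiction.

IV. *Conclusion.*

Let $\mathcal S$ be the class of all non-empty complete sets of $G^{mor}$. Those meeting $L$ form $\mathcal K(L)$. Let $\mathcal S^\circ$ consist of the others. The subgraph of $G^{mor}$ induced by $V^\circ$ is $(G_{V^\circ})^{mor}$ with $\Pi$ made complete. By Steps II and III, no member of $\mathcal S^\circ$ meets both $I^\circ$ and $J^\circ$. Now
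$$\hat f_{ij}=\sum_{r:\ r_{K^\circ}=e^\circ}f^\circ_{ij}(r)\cdot Z(r_\Pi)\prod_{S\in\mathcal S^\circ}\psi_S(r_S).$$
The weight multiplying $f_{ij}^\circ(r)$ is a product of a function of $r_{I^\circ}$ and a function of $r_{J^\circ}$. Since $M$ has rank one, so has the matrix $(\hat f_{ij})$.

Let $(g_i)$ be its first column divided by the greatest common divisor of that column. Then $\hat f_{ij}=g_ih_j$ with rational functions $h_j$. The reduced denominator of $h_j$ divides every $g_i$, so $h_j$ is a polynomial. Fact 1 gives (2) for a partition $V=I\cup J\cup K$ with no edge of $G^{mor}$ between $I$ and $J$. This triplet is represented in $G$. □

### A2. Proof of Corollary 10

The relation $R$ in Theorem 7(b) has at most $|V||W|$ elements and can be checked in polynomial time by Proposition 1(c). So the problem is in NP.

A *disconnected cut* of a connected undirected graph $G$ is a set $U$ such that both $G_U$ and $G_{V\setminus U}$ have at least two components. Martin and Paulusma [8] proved that deciding its existence is NP-complete.

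Let $G$ be connected and undirected, and let $H$ be the cycle $1-2-3-4-1$. For undirected graphs, being an independence map means containing all the edges. Put $U_i=\{v:(v,i)\in R\}$. Then Theorem 7(b) asks for non-empty sets $U_1,\dots,U_4$ covering $V$ such that $U_1,U_3$ are disjoint and joined by no edge, and likewise $U_2,U_4$. A disconnected cut supplies such sets.

Conversely, let such sets be given. If the complement of $U_1\cup U_3$ meets both $U_2$ and $U_4$, then $U_1\cup U_3$ is a disconnected cut. The analogous statement holds for $U_2\cup U_4$. By symmetry, it remains to treat the case
$$U_4\subseteq U_1\cup U_3,\qquad U_3\subseteq U_2\cup U_4 .$$
Here the complement of $U_1\cup U_2$ is $U_3\cap U_4$. No edge leaves this set, so it is empty. Hence $V=U_1\cup U_2$, $U_4\subseteq U_1$ and $U_3\subseteq U_2$.

By connectedness, $U_4$ has a neighbour outside itself, necessarily in $U_1\setminus U_4$. Similarly $U_3$ has one in $U_2\setminus(U_1\cup U_3)$. So $U_3\cup(U_1\setminus U_4)$, whose complement is $U_4\cup\big(U_2\setminus(U_1\cup U_3)\big)$, is a disconnected cut. □
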